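# A short proof of uniform ergodicity for Kolmogorov-Gamma Gibbs samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kolmogorov-Gamma augmentation yields tuning-free Gibbs samplers for cobin and micobin regression, and Lee, Dahl, Ovaskainen and Dunson proved that both samplers are uniformly ergodic. Existing arguments use either matrix and hyperbolic function inequalities, or a drift condition together with a local minorization. We obtain a global one-step minorization from two observations: the normalizing constant in the parameter update is at most one, and a Kolmogorov-Gamma variable is largest when its tilting parameter is zero. The minorization takes a few lines and uses only the series that defines the augmenting variables. It also improves the original minorization constant and, under a mild condition on the data, allows the cap on the cobin precision parameter to be removed.

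*Keywords: Bayesian; Coupling; Data augmentation; Doeblin condition; Markov chain Monte Carlo.*

## 1 Introduction

Data augmentation is a standard route to posterior computation in non-Gaussian regression. A leading example is the Pólya-Gamma sampler for logistic models (Polson et al., 2013). For responses in $[0,1]$, Lee et al. (2025) introduced continuous binomial (cobin) regression and its dispersion mixture (micobin), and fitted both with Gibbs samplers based on Kolmogorov-Gamma variables. Their main convergence result, Theorem 3 of that paper, says that these samplers are uniformly ergodic. That is, the total variation distance to the posterior after $t$ cycles is at most $M\rho^t$, with $M<\infty$ and $\rho<1$ free of the initial state.

Two proof strategies are available. The original one follows Choi and Hobert (2013). It bounds the determinant and a quadratic form in a normal density, and integrates the result against the tilted Kolmogorov-Gamma density. It then removes the initial state with the inequality
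$$\frac{\sinh(a+b)}{a+b}\le 2\,\frac{\sinh a}{a}\cosh b,\qquad a,b\ge0,$$
and bounds what remains by another normal density.

More recently, Brown and Khare (2026, Theorems 2.1 and 4.2) gave a lighter argument for the Kolmogorov-Gamma sampler. They prove a uniform drift bound for the squared norm of the coefficients and a minorization on a sublevel set. Markov's inequality then joins these into a minorization of the two-step kernel. Their general criterion for two-variable Gibbs samplers (Theorem 5.1) rests on the same mechanism.

In this article we show that neither set of estimates is needed. The current coefficients enter the series for a Kolmogorov-Gamma variable only through a nonnegative term in each denominator. Deleting that term gives a larger variable that does not involve them. The density of the next parameter value has an immediate lower bound that decreases in the augmenting variables, so substituting the larger variables gives a minorization on the whole space in one step. There is no drift function, sublevel set or matrix inequality, and the minorization uses neither the Kolmogorov-Gamma density nor its Laplace transform.

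Section 2 recalls the models and samplers. Section 3 states the theorem, compares the argument with earlier ones, and gives two further results. Section 4 discusses limitations. Proofs are collected in Supplementary Section S.1, with the main one in Section S.1.1.

## 2 Regression models and Kolmogorov-Gamma augmentation

### 2.1 Cobin and micobin regression

Let $B(\eta)=\log\{(e^\eta-1)/\eta\}$, where expressions of this kind are extended to $\eta=0$ by continuity. For a positive integer $l$, let $h(\cdot,l)$ be the density of the mean of $l$ independent uniform variables, taken continuous on $[0,1]$. The cobin density is
$$p_{\rm cobin}(y;\eta,l^{-1})=h(y,l)\exp[l\{y\eta-B(\eta)\}],\qquad 0\le y\le1 .$$

Fix responses $y_1,\dots,y_n\in[0,1]$ and a matrix $X\in\mathbb R^{n\times d}$ of any rank, with rows $x_i^{\rm T}$. Given $\beta\in\mathbb R^d$ and $\lambda=(\lambda_1,\dots,\lambda_n)$, the responses are modeled as independent with densities $p_{\rm cobin}(y_i;x_i^{\rm T}\beta,\lambda_i^{-1})$. The prior for $\beta$ is $N_d(0,\Sigma)$ with $\Sigma$ positive definite, independently of the other parameters. We restrict $\lambda$ to a finite set $\Lambda$ determined by a cap $L$, and write $\theta$ for the continuous parameters.

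* **Cobin regression.** Here $\theta=\beta$ and $\Lambda=\{(l,\dots,l):1\le l\le L\}$. The common value $l$ has a proper prior $p_\lambda$.
* **Micobin regression.** Here $\theta=(\beta,\psi)\in\mathbb R^d\times(0,1)$ and $\Lambda=\{1,\dots,L\}^n$. The prior for $\psi$ is ${\rm Beta}(a_\psi,b_\psi)$. Given $\psi$, the $\lambda_i$ are independent with prior masses $\lambda_i\psi^2(1-\psi)^{\lambda_i-1}$.

With $p_0$ denoting the joint prior, the target in both cases is
$$p(\theta,\lambda\mid y)\propto p_0(\theta,\lambda)\prod_{i=1}^n p_{\rm cobin}(y_i;x_i^{\rm T}\beta,\lambda_i^{-1}),\qquad \lambda\in\Lambda. \tag{1}$$
For the posterior to be defined, the right side must not vanish identically, and we assume this throughout. It is automatic for micobin regression because $h(\cdot,1)=1$.

### 2.2 Blocked Gibbs samplers

**Definition 1** (Lee et al., 2025). For $b>0$ and $c\in\mathbb R$, the Kolmogorov-Gamma distribution ${\rm KG}(b,c)$ is the law of
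$$\sum_{j=1}^\infty\frac{\epsilon_j}{2\pi^2j^2+c^2/2},\qquad \epsilon_j\overset{\rm iid}{\sim}{\rm Gamma}(b,1). \tag{2}$$

The series has finite mean, so it is finite almost surely. The following display combines Algorithms 1 and 2 of Lee et al. (2025). We write $r_\lambda$ for the vector with entries $\lambda_i(y_i-1/2)$.

> **Algorithm 1.** One cycle from the current value $\theta^*$, whose coefficient vector is $\beta^*$.
>
> 1. Draw $\lambda\in\Lambda$ from $p(\lambda\mid\theta^*,y)$.
> 2. Draw $\kappa_i\sim{\rm KG}(\lambda_i,x_i^{\rm T}\beta^*)$ independently for $i=1,\dots,n$.
> 3. Draw $\beta\sim N_d(VX^{\rm T}r_\lambda,V)$, where $V^{-1}=\Sigma^{-1}+\sum_i\kappa_ix_ix_i^{\rm T}$.
> 4. For micobin regression, also draw $\psi\sim{\rm Beta}(a_\psi+2n,\ b_\psi-n+\sum_i\lambda_i)$.

Let $\Pi$ be the augmented posterior of $(\lambda,\kappa,\theta)$. Under $\Pi$, the pair $(\theta,\lambda)$ follows (1), and given this pair the $\kappa_i$ are independent ${\rm KG}(\lambda_i,x_i^{\rm T}\beta)$ variables. Let $\Pi_\theta$ be its $\theta$-marginal.

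Algorithm 1 is the Gibbs sampler for $\Pi$ with blocks $(\lambda,\kappa)$ and $\theta$, so one cycle started from $\theta^*\sim\Pi_\theta$ returns a draw from $\Pi$. For completeness, Supplementary Section S.2 verifies this.

## 3 Uniform ergodicity by monotone coupling

### 3.1 One-step minorization

Write $(\lambda^{(t)},\kappa^{(t)},\theta^{(t)})$ for the output of cycle $t$ and $\mathcal L$ for the law of a random variable. Let $\|\mu-\mu'\|_{\rm TV}=\sup_A|\mu(A)-\mu'(A)|$.

**Theorem 1** (Lee et al., 2025, Theorem 3). *For both cobin and micobin regression, Algorithm 1 is uniformly ergodic. Specifically, there is a $\delta\in(0,1)$ such that, for every initial state and every $t\ge1$,*
$$\|\mathcal L(\theta^{(t)})-\Pi_\theta\|_{\rm TV}\le(1-\delta)^t,\qquad \|\mathcal L(\lambda^{(t)},\kappa^{(t)},\theta^{(t)})-\Pi\|_{\rm TV}\le(1-\delta)^{t-1}.$$

The proof sets $\kappa=0$ in step 3 and $\beta^*=0$ in step 2. Let $g_\lambda(\theta)$ be the probability density sampled in steps 3 and 4 when $\kappa=0$. It is the $N_d(\Sigma X^{\rm T}r_\lambda,\Sigma)$ density, multiplied in the micobin case by the beta density of step 4. Define
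$$w(\beta,\kappa)=\exp\Big\{-\frac12\sum_{i=1}^n\kappa_i(x_i^{\rm T}\beta)^2\Big\},\qquad q_\lambda(\theta)=g_\lambda(\theta)\,E\{w(\beta,\kappa^0)\}, \tag{3}$$
where the expectation is over independent $\kappa_i^0\sim{\rm KG}(\lambda_i,0)$. We show that, from any state, the density of the next $\theta$ is at least $\min_{\lambda\in\Lambda}q_\lambda(\theta)$.

The bound has a direct interpretation. Steps 3 and 4 could be carried out by rejection sampling, proposing from $g_\lambda$ and accepting with probability $w(\beta,\kappa)$. By (2) we can arrange that $\kappa\le\kappa^0$ coordinatewise, whatever $\beta^*$ is. Given $\lambda$, a first proposal accepted under $\kappa^0$ is therefore accepted from every $\beta^*$. This view is related to the rejection coupler of Murdoch and Green (1998).

**Remark 1.** The lower bound $g_\lambda w$ for the conditional density also occurs, in expanded form, in Choi and Hobert (2013) and Lee et al. (2025). They derive it from eigenvalue inequalities, whereas here it follows from $w\le1$. The comparison $\kappa\le\kappa^0$ then replaces all their remaining estimates. Because this comparison holds for every $\beta^*$, there is no need to bring the chain into a bounded set first, which is the role of the drift condition in the total variation bound of Brown and Khare (2026).

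**Remark 2.** The minorization does not depend on the particular constants $2\pi^2j^2$ in (2). Replacing $j$ by $j-1/2$ gives the Pólya-Gamma distribution. With $\Lambda=\{(1,\dots,1)\}$, the same lines then prove uniform ergodicity of the logistic regression sampler, the result of Choi and Hobert (2013).

### 3.2 Form of the minorizing function

Theorem 1 needs only that $q_\lambda$ is positive. Evaluating it shows that it is a multiple of the conditional posterior.

**Proposition 1.** *For $\lambda\in\Lambda$,*
$$q_\lambda(\theta)=g_\lambda(\theta)\prod_{i=1}^n\left\{\frac{x_i^{\rm T}\beta/2}{\sinh(x_i^{\rm T}\beta/2)}\right\}^{\lambda_i}. \tag{4}$$
*If $\lambda$ has positive posterior probability, then $q_\lambda(\theta)$ is proportional to $p(\theta\mid\lambda,y)$.*

The proof of Lee et al. (2025, Section S.2.3) reaches (4) with $\{2\cosh(x_i^{\rm T}\beta/2)\}^{-1}$ in place of the ratio in braces, and then weakens it further. Since $\sinh(u)/u\le\cosh u$ and $\lambda_i\ge1$, our minorization constant $\int\min_\lambda q_\lambda(\theta)\,d\theta$ is at least $2^n$ times theirs.

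### 3.3 Cobin regression without a cap

Finiteness of $\Lambda$ enters the proof only when we take the minimum over $\lambda$. It would be enough for step 1 to select one fixed value with probability bounded away from zero. For cobin regression this holds without any cap, provided the mean function cannot interpolate the data.

**Proposition 2.** *Suppose that $y_i\in(0,1)$ for all $i$, and that no $\beta$ satisfies $B'(x_i^{\rm T}\beta)=y_i$ for all $i$. Then, for any proper prior $p_\lambda$ on the positive integers, the cobin sampler with $L=\infty$ is well defined and satisfies the conclusion of Theorem 1.*

If some $y_i$ equals 0 or 1, then $h(y_i,l)=0$ for $l\ge2$. In that case the cap has no effect on the cobin sampler, and Theorem 1 applies directly.

## 4 Discussion

Theorem 1 concerns total variation, while Brown and Khare (2026) also control unbounded functions. The last step of their argument can be appended to ours. If the one-step expectation of $|F(\theta)|$ is at most $K$ from every state, then applying Theorem 1 to the one-step expectation of $F$ bounds the bias of $F(\theta^{(t+1)})$ by $2K(1-\delta)^t$.

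Our minorization constant can still be extremely small for large $n$, so it is not a practical guide to run length. Polynomial mixing bounds, such as those of Lee and Zhang (2024) for logistic regression, use other methods. We also make no claim about micobin regression with $L=\infty$, where step 1 need not give any fixed $\lambda$ a probability bounded away from zero.

# Appendices

Section S.1 proves the results of Section 3. Section S.2, which does not depend on Section S.1, checks that Algorithm 1 has the stated target.

## S.1 Proofs

### S.1.1 Proof of Theorem 1

*Proof.* Let $f(\theta\mid\lambda,\kappa)$ be the density sampled in steps 3 and 4. As a function of $\beta$, the normal density in step 3 is proportional to $\exp(r_\lambda^{\rm T}X\beta-\beta^{\rm T}\Sigma^{-1}\beta/2)\,w(\beta,\kappa)$. Since $g_\lambda$ is a probability density and $0<w\le1$,
$$f(\theta\mid\lambda,\kappa)=\frac{g_\lambda(\theta)\,w(\beta,\kappa)}{\int g_\lambda(\theta')\,w(\beta',\kappa)\,d\theta'}\ \ge\ g_\lambda(\theta)\,w(\beta,\kappa). \tag{S.1}$$

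Given $\lambda$, realize step 2 with independent $\epsilon_{ij}\sim{\rm Gamma}(\lambda_i,1)$. Then
$$\kappa_i=\sum_{j=1}^\infty\frac{\epsilon_{ij}}{2\pi^2j^2+(x_i^{\rm T}\beta^*)^2/2}\ \le\ \sum_{j=1}^\infty\frac{\epsilon_{ij}}{2\pi^2j^2}=\kappa_i^0, \tag{S.2}$$
so $w(\beta,\kappa)\ge w(\beta,\kappa^0)$. Averaging (S.1) over the $\epsilon_{ij}$ and then over $\lambda$, we find that the transition density of the $\theta$-chain satisfies
$$k(\theta\mid\theta^*)\ \ge\ \sum_{\lambda\in\Lambda}p(\lambda\mid\theta^*,y)\,q_\lambda(\theta)\ \ge\ q(\theta):=\min_{\lambda\in\Lambda}q_\lambda(\theta). \tag{S.3}$$
The function $q$ does not depend on $\theta^*$. It is positive everywhere because $g_\lambda>0$, each $\kappa_i^0$ is finite almost surely, and $\Lambda$ is finite.

The rest is Doeblin's classical argument (see Roberts and Rosenthal, 2004, Theorem 8). Put $\delta=\int q\in(0,1]$, halving $q$ if necessary so that $\delta<1$. By (S.3), the kernel of the $\theta$-chain is
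$$P(\theta^*,d\theta)=q(\theta)\,d\theta+(1-\delta)R(\theta^*,d\theta)$$
for a Markov kernel $R$. Since $\Pi_\theta P=\Pi_\theta$, every probability measure $\mu$ satisfies
$$\|\mu P-\Pi_\theta\|_{\rm TV}=(1-\delta)\|\mu R-\Pi_\theta R\|_{\rm TV}\le(1-\delta)\|\mu-\Pi_\theta\|_{\rm TV}.$$
Iterating gives the first bound. The output of cycle $t$ is obtained from $\theta^{(t-1)}$ by a Markov kernel that maps $\Pi_\theta$ to $\Pi$. A Markov kernel cannot increase total variation distance, which gives the second bound. $\square$

### S.1.2 Proof of Proposition 1

*Proof.* Write $\eta_i=x_i^{\rm T}\beta$. By independence, $E\{w(\beta,\kappa^0)\}=\prod_iE\exp(-\kappa_i^0\eta_i^2/2)$, so the first equality in (S.4) below gives (4). The second equality in (S.4) shows that the part of $q_\lambda$ involving $\beta$ is proportional to
$$\exp(-\beta^{\rm T}\Sigma^{-1}\beta/2)\prod_{i=1}^n\exp[\lambda_i\{y_i\eta_i-B(\eta_i)\}].$$
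For micobin regression, the part involving $\psi$ is proportional to $\psi^{a_\psi+2n-1}(1-\psi)^{b_\psi-n+\sum_i\lambda_i-1}$. These are exactly the factors of (1) that involve $\theta$. $\square$

### S.1.3 Proof of Proposition 2

*Proof.* Identify $\lambda$ with its common value $l$, and put
$$G_i(\eta)=y_i\eta-B(\eta),\qquad G(\beta)=\sum_iG_i(x_i^{\rm T}\beta),\qquad a_l=p_\lambda(l)\prod_ih(y_i,l).$$
Step 1 selects $l$ with probability proportional to $a_le^{lG(\beta^*)}$.

We first show that these weights are summable. The function $B$ is strictly convex, being the cumulant generating function of a uniform variable. Also $B(\eta)=\max(\eta,0)-\log|\eta|+o(1)$ as $|\eta|\to\infty$. Since $0<y_i<1$, each $G_i$ tends to $-\infty$ in both directions and has a unique maximizer $\tilde\eta_i$, at which $B'(\tilde\eta_i)=y_i$. The column space of $X$ is closed, so $G$ attains its maximum at some $\hat\beta$. By hypothesis $X\hat\beta\ne\tilde\eta$, and hence
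$$D=\sum_iG_i(\tilde\eta_i)-G(\hat\beta)>0.$$

The number $h(y_i,l)e^{lG_i(\tilde\eta_i)}$ is the density at $y_i$ of the mean of $l$ independent variables with density $p_{\rm cobin}(\cdot\,;\tilde\eta_i,1)$. Let $C_i<\infty$ be the maximum of the latter density. Convolution with a probability density does not increase a supremum, so the density of the mean is at most $C_il$. Therefore, for all $\beta$,
$$a_le^{lG(\beta)}\le a_le^{lG(\hat\beta)}\le C_1\cdots C_n\,l^ne^{-lD}.$$
The right side is summable in $l$, so step 1 is well defined and the posterior is proper.

Now let $m$ be the smallest index with $a_m>0$. For every $\beta^*$,
$$p(m\mid\beta^*,y)=\frac{a_m}{\sum_{l\ge m}a_le^{(l-m)G(\beta^*)}}\ \ge\ p(m\mid\hat\beta,y)>0.$$
The first inequality in (S.3) and the calculation in Section S.2 both hold for countable $\Lambda$. Keeping only the term $l=m$ in (S.3) gives $k(\beta\mid\beta^*)\ge p(m\mid\hat\beta,y)\,q_m(\beta)$. Doeblin's argument in Section S.1.1 now applies with this positive function in place of $q$. $\square$

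## S.2 Derivation of the Gibbs samplers

The calculation below is that of Lee et al. (2025, Theorems 1 and 2), which parallels Polson et al. (2013). In Theorem 1 it serves only to identify the stationary distribution.

Fix $b>0$ and write $Q_{b,c}$ for the law ${\rm KG}(b,c)$. By (2), its Laplace transform is
$$\varphi_c(s)=\prod_{j=1}^\infty\Big(1+\frac{s}{2\pi^2j^2+c^2/2}\Big)^{-b},\qquad s\ge0 .$$
Euler's product $\sinh(u)/u=\prod_{j\ge1}\{1+u^2/(\pi^2j^2)\}$ gives
$$\varphi_0(c^2/2)=\left\{\frac{c/2}{\sinh(c/2)}\right\}^b=e^{bc/2-bB(c)}. \tag{S.4}$$
Comparing factors gives $\varphi_c(s)=\varphi_0(s+c^2/2)/\varphi_0(c^2/2)$. By uniqueness of Laplace transforms,
$$e^{-bB(c)}\,Q_{b,c}(d\kappa)=e^{-bc/2-c^2\kappa/2}\,Q_{b,0}(d\kappa). \tag{S.5}$$

Applying (S.5) with $b=\lambda_i$ and $c=x_i^{\rm T}\beta$ for each $i$ shows that
$$\Pi(\lambda,d\kappa,d\theta)\ \propto\ p_0(\theta,\lambda)\,e^{r_\lambda^{\rm T}X\beta}\,w(\beta,\kappa)\,d\theta\ \prod_{i=1}^nh(y_i,\lambda_i)\,Q_{\lambda_i,0}(d\kappa_i).$$
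The final product does not involve $\theta$. The conditional density of $\theta$ given $(\lambda,\kappa)$ is therefore proportional to $p_0(\theta,\lambda)e^{r_\lambda^{\rm T}X\beta}w(\beta,\kappa)$. This is the normal density of step 3, multiplied for micobin regression by the beta density of step 4.

By the definition of $\Pi$, steps 1 and 2 draw from the conditional law of $(\lambda,\kappa)$ given $\theta^*$. Thus $\theta^*\sim\Pi_\theta$ implies $(\lambda,\kappa,\theta^*)\sim\Pi$, and hence $(\lambda,\kappa,\theta)\sim\Pi$.
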